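\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}
\newtheorem*{problem*}{Open Problem}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\CK}{\mathrm{C}}
\newcommand{\Z}{\mathbb{Z}}

\title{Low Block Complexity Imposes Sharp Limits on the Resource-Bounded Kolmogorov Complexity of Multidimensional Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a shift on $\Z^2$ has $O(n^\alpha)$ admissible patterns of size $n\times n$. How large a lower bound can hold for the time-bounded Kolmogorov complexity of these patterns? For every rational $\alpha>3$ we find the answer up to a constant factor. It is $n^{2-4/\alpha}(\log n)^{2/\alpha}$ if the bound must hold for all large $n$, and $n^{2-4/\alpha}\log n$ if infinitely many $n$ suffice. This gives the optimal form of two theorems of Destombes and Romashchenko. We prove the corresponding results on $\Z^d$ for $d\ge2$ and $\alpha>2d-1$, and we extend the second one to regular superpolynomial growth. As an application, for every computable non-decreasing unbounded $w$ we obtain a strictly ergodic effective shift on $\Z^2$, with block complexity $O(w(n)\,n^4/\log^2 n)$, that is not a measure-theoretic factor of any uniquely ergodic sofic shift.
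\end{abstract}

\section{Introduction}

Symbolic dynamics studies infinite arrays of letters that obey translation-invariant constraints. A \emph{shift} on $\Z^d$ consists of all colorings of the lattice, with finitely many colors, that avoid a given family of finite patterns. Shifts are usually classified by the means needed to describe them:
\begin{itemize}
\item for a \emph{shift of finite type} (SFT), a finite family is enough;
\item a \emph{sofic} shift is the image of an SFT under a letter-to-letter map;
\item for an \emph{effective} shift, the family can be enumerated by an algorithm.
\end{itemize}
Each class is properly contained in the next. On the line, sofic shifts are well understood through finite automata. For $d\ge2$ no comparable description is known. Proofs of non-soficness typically exploit the fact that a cube of side $n$ interacts with its surroundings through only $O(n^{d-1})$ sites.

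\bigskip
\noindent\textbf{Shifts with complex patterns.} Kolmogorov complexity makes this idea precise. Write $\CK(P)$ for the length of a shortest program that prints a pattern $P$, and $\CK^t(P)$ when the program must stop within $t$ steps. We recall two planar examples.

\begin{example}[incompressible patterns]
Durand, Levin and Shen \cite{dls} showed that every sofic shift on $\Z^2$ has a configuration whose $n\times n$ patterns all have complexity $O(n)$. They also showed that the requirement $\CK(P)\ge cn^2$, for a small $c>0$ and all large $n\times n$ patterns $P$, can be satisfied. It therefore defines an effective shift that is not sofic. This shift has $2^{\Omega(n^2)}$ admissible patterns of size $n\times n$.
\end{example}

\begin{example}[patterns that are slow to decompress]\label{ex:dr}
Destombes and Romashchenko \cite{dr} noticed that the bound $O(n)$ above is achieved by programs running in exponential time. For every $\varepsilon>0$ and every computable $T$, they built an effective shift in which all admissible $n\times n$ patterns satisfy
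\[
\CK(P)=O(\log n)\qquad\text{and}\qquad \CK^{T(n)}(P)=\Omega(n^{2-\varepsilon})
\]
\cite[Theorem~4]{dr}. They also gave a simpler construction with a superlinear lower bound for infinitely many $n$ \cite[Theorem~4$'$]{dr}. It follows that an effective non-sofic shift can have polynomial \emph{block complexity}, that is, polynomially many admissible $n\times n$ patterns.
\end{example}

The degree of the polynomial in Example~\ref{ex:dr} depends on $\varepsilon$ and is not optimized. The limitation proved in \cite[Proposition~1]{dr} is that $n^{2-\varepsilon}$ cannot be replaced by $n^2$. This leaves open how much time-bounded complexity a given block complexity can support.

We answer this question up to a constant factor, for both versions of the theorem. On the plane, for block complexity $O(n^\alpha)$ with a rational $\alpha>3$, the best lower bound valid for all admissible $n\times n$ patterns is
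\[
n^{2-4/\alpha}(\log n)^{2/\alpha}\quad\text{for all large }n,
\qquad\qquad
n^{2-4/\alpha}\log n\quad\text{for infinitely many }n .
\]
Both are attained by strictly ergodic effective shifts, for any prescribed computable time bound. Neither can be improved by any shift, effective or not, once the time bound exceeds a certain polynomial. Thus the two versions have different optimal forms. Theorems~\ref{th:all} and~\ref{th:io} give these results on $\Z^d$ for $d\ge2$ and $\alpha>2d-1$. The second theorem also covers the regular superpolynomial rates of Definition~\ref{d:rate}.

The second lower bound survives if any fixed fraction, smaller than one half, of the letters of a pattern is corrupted. This allows us to strengthen the conclusion of Example~\ref{ex:dr} as well. For every computable non-decreasing unbounded $w$, we obtain a strictly ergodic effective planar shift of block complexity $O(w(n)\,n^4/\log^2n)$ that is not sofic even up to measure-theoretic isomorphism: it is not a factor of any uniquely ergodic sofic shift. The rate $n^4/\log^2n$ is the exact limit of the method, since at that rate all admissible patterns have descriptions of length $O(n)$ that can be decoded in polynomial time.

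Several of our tools come from earlier work. Section~\ref{s:first} adapts the \emph{block tree} from data compression; see \cite{bggn} for its planar version. The idea of bounding the number of marked blocks by the number of distinct subwords appears in Kociumaka, Navarro and Prezza \cite{knp} and, for square matrices, in Carfagna and Manzini \cite{cm}. We supplement it with a separate count for the faces of each dimension. In dimension one, the analogue of the second question is essentially the problem of counting words of bounded subword complexity, which was studied by Mauduit and Moreira \cite{mm} and recently by Stucky-Mack \cite{sm}. We claim nothing new about that problem. Our examples are of Toeplitz type \cite{jk} and of generalized Morse type \cite{keane}. From \cite{dr} we take the exhaustive search for hard arrays, the use of two complementary standard blocks, and the reassembly of a standard block from a shifted window. The main new ingredients are the two matching arguments for the first question: the coding in Section~\ref{s:entropy} and the interleaving of scales in Section~\ref{s:toeplitz}.

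\begin{remark}
Here is an informal reason for the two answers. Cut an $n\times n$ pattern into cells of side $k$. Up to translation, the cells come from a dictionary with about $k^{\alpha-2}$ entries, each costing about $\log n$ bits. A reference to the dictionary also costs $\log n$ bits, and there are $(n/k)^2$ references. The two costs balance when $k^\alpha=n^2$, which gives the second answer. However, the entropy of a $k\times k$ pattern is $O(\log k)$, so infinitely often it grows by only $O(1)$ when $k$ doubles. At such a scale a typical cell costs $O(1)$ bits. The balance moves to $k^\alpha\log n=n^2$, which gives the first answer.
\end{remark}

Section~\ref{s:prelim} fixes the notation. In Section~\ref{s:main} we state the theorems and derive the application to sofic shifts. The upper bounds are proved in Section~\ref{s:upper} and the lower bounds in Section~\ref{s:lower}. The appendix contains the argument of \cite{dls} in dimension $d$.

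\section{Preliminaries}\label{s:prelim}

We fix $d\ge2$. Logarithms are binary, and a \emph{dyadic} number is one of $1,2,4,\ldots$ We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$. Implied constants may depend on the dimension, the growth rate and the shift.

\paragraph{Shift spaces}
All shifts are non-empty. Let $B_n=\{0,\ldots,n-1\}^d$. An \emph{$n$-pattern} is a coloring of $B_n$, and a \emph{window} of side $n$ is a translate of $B_n$. A pattern is \emph{admissible} for a shift $X$ if it occurs in a configuration of $X$. The block complexity $p_X(n)$ is the number of admissible $n$-patterns.

Every shift carries an ergodic translation-invariant probability measure. A shift is \emph{uniquely ergodic} if it has only one invariant probability measure, and \emph{minimal} if every admissible pattern occurs in every configuration. It is \emph{strictly ergodic} if it has both properties. We call $(X,\mu)$ a \emph{measure-theoretic factor} of $(Y,\nu)$ if some measurable map $Y\to X$ sends $\nu$ to $\mu$ and commutes with translations almost everywhere.

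\paragraph{Computability and Kolmogorov complexity}
We define $\CK$ and $\CK^t$ using a fixed universal machine with polynomial simulation overhead; see \cite{lv}. Two facts are needed. First, fewer than $2^{\ell+1}$ patterns are printed by programs of length at most $\ell$, and those with $\CK^t(P)\le\ell$ can be listed given $\ell$ and $t$. Second, if a fixed algorithm recovers $P$ from $\ell$ bits in $t$ steps, then $\CK^{\poly(t)}(P)\le\ell+O(1)$.

For an effective shift, polynomial block complexity is equivalent to the condition $\CK(P)=O(\log n)$ of Example~\ref{ex:dr}. One implication follows by counting programs. For the other, enumerate the non-admissible $n$-patterns until only polynomially many candidates remain, and specify $P$ by its index among them.

\paragraph{Growth rates}
We need bounds on block complexity that are somewhat more general than powers of $n$.

\begin{definition}\label{d:rate}
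A \emph{growth rate} is a computable non-decreasing function $f$ from the positive integers to the positive integers such that
\begin{itemize}
\item[(i)] for some $\beta>2d-1$, we have $f(2k)\ge2^\beta f(k)$ for all large dyadic $k$;
\item[(ii)] along the dyadic numbers, $k^{-d}\log f(k)$ is eventually non-increasing and tends to $0$.
\end{itemize}
The rate is \emph{polynomial} if, in addition, $f(2k)=O(f(k))$.
\end{definition}

\begin{notation}
For large $t$, let $\kappa(t)$ be the largest dyadic $k$ with $f(k)\le t$. Put
\[
\Psi_f(n)=\left(\frac{n}{\kappa(n^d/\log n)}\right)^{d},
\qquad
\Phi_f(n)=\left(\frac{n}{\kappa(n^d)}\right)^{d}\log n .
\]
\end{notation}

For $f(n)=\lceil n^\alpha\rceil$ with a rational $\alpha>2d-1$, these functions are
\[
\Psi_f(n)\asymp n^{d-d^2/\alpha}(\log n)^{d/\alpha},
\qquad
\Phi_f(n)\asymp n^{d-d^2/\alpha}\log n .
\]
For $f(n)=2^{\lceil n^a\rceil}$ with a rational $0<a<d$, we get $\Phi_f(n)\asymp n^d/(\log n)^{d/a-1}$.

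Condition (i) gives $f(k)\gtrsim k^\beta$ and
\begin{equation}\label{eq:f}
f(k')\lesssim (k'/k)^\beta f(k)\qquad\text{for all dyadic }k'\le k .
\end{equation}
Since $f(\kappa(t))\le t<f(2\kappa(t))$, it follows that
\begin{equation}\label{eq:kappa}
\kappa(t)\lesssim t^{1/\beta},
\qquad
\kappa(t')/\kappa(t)\lesssim (t'/t)^{1/\beta}\quad\text{for }t\le t' .
\end{equation}
Moreover, $\kappa(f(k))=k$ for large dyadic $k$. Hence, for such $k$,
\begin{equation}\label{eq:inverse}
t\asymp f(k)\quad\text{implies}\quad\kappa(t)\asymp k .
\end{equation}

\section{Block complexity determines the optimal bounds}\label{s:main}

We first recall the obstacle to soficness. Its planar case is implicit in \cite{dls} and is stated in \cite[Theorem~3]{dr}. The same proof works in every dimension; see Appendix~\ref{a:dls}.

\begin{theorem}[\cite{dls,dr}]\label{th:dls}
For every sofic shift $Y$ on $\Z^d$ there are a constant $c$ and a configuration $y\in Y$ such that, for every $n$, every $n$-pattern $P$ occurring in $y$ satisfies $\CK^{2^{cn^d}}(P)\le cn^{d-1}$.
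\end{theorem}

The next two theorems are our main results. The first concerns bounds that hold for all sizes.

\begin{theorem}\label{th:all}
Let $f$ be a polynomial growth rate.
\begin{itemize}
\item[(a)] For every computable $T$ there is a strictly ergodic effective shift $X\subseteq\{0,1\}^{\Z^d}$ with $p_X=O(f)$ such that, for all large $n$, every admissible $n$-pattern $P$ satisfies
\[
\CK^{T(n)}(P)=\Omega(\Psi_f(n)).
\]
\item[(b)] Every shift $X$ on $\Z^d$ with $p_X=O(f)$ has, for infinitely many $n$, an admissible $n$-pattern $P$ with
\[
\CK^{\poly(n)}(P)=O(\Psi_f(n)).
\]
\end{itemize}
\end{theorem}

When infinitely many sizes suffice, one can do better, and the lower bound tolerates errors.

\begin{theorem}\label{th:io}
Let $f$ be a growth rate.
\begin{itemize}
\item[(a)] For every computable $T$ there are a strictly ergodic effective shift $X\subseteq\{0,1\}^{\Z^d}$ with $p_X=O(f)$ and an infinite set $\mathcal N$ of sizes with the following property. For each fixed $\varepsilon\in(0,\frac12]$ and all large $n\in\mathcal N$, every binary $n$-pattern $P'$ that agrees with an admissible $n$-pattern in at least $(\frac12+\varepsilon)n^d$ sites satisfies
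\[
\CK^{T(n)}(P')=\Omega(\varepsilon^2\,\Phi_f(n)).
\]
\item[(b)] In every shift $X$ on $\Z^d$ with $p_X=O(f)$, for all large $n$, every admissible $n$-pattern $P$ satisfies
\[
\CK^{\poly(n)}(P)=O(\Phi_f(n)).
\]
\end{itemize}
\end{theorem}

Before proving these theorems, we combine Theorem~\ref{th:io} with Theorem~\ref{th:dls}.

\begin{corollary}\label{cor}
(a) Let $w$ be a computable, non-decreasing, unbounded function with positive integer values. There is a strictly ergodic effective shift $X$ on $\Z^d$, with invariant measure $\mu$ and
\[
p_X(n)=O\big(w(n)\,n^{d^2}/\log^d n\big),
\]
such that every sofic shift $Y$ on $\Z^d$ carries an ergodic measure $\nu$ for which $(X,\mu)$ is not a measure-theoretic factor of $(Y,\nu)$. In particular, $(X,\mu)$ is not a measure-theoretic factor of any uniquely ergodic sofic shift, and $X$ is not sofic.

(b) If a shift on $\Z^d$ has block complexity $O(n^{d^2}/\log^dn)$, then all its admissible $n$-patterns satisfy $\CK^{\poly(n)}(P)=O(n^{d-1})$.
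\end{corollary}

\begin{proof}
For (a), put $v_0=1$ and $v_{j+1}=\min\{v_j+1,w(2^{j+1})\}$. This sequence is non-decreasing and unbounded, and $v_{j+1}/v_j\to1$. For (b), put $v_j=1$ for all $j$. In both cases let
\[
f(n)=\big\lceil v_j\,2^{d^2j}/(j+1)^d\big\rceil\qquad\text{for }2^j\le n<2^{j+1}.
\]
Then $f(2k)/f(k)\to2^{d^2}$ and $d^2>2d-1$, so $f$ is a polynomial growth rate. If $\kappa(n^d)=2^j$, then $j\asymp\log n$ and $v_j2^{d^2j}\asymp(n\log n)^d$. Therefore
\[
\Phi_f(n)\asymp v_j^{1/d}\,n^{d-1}.
\]
Part (b) now follows from Theorem~\ref{th:io}(b).

For part (a), take $X$ from Theorem~\ref{th:io}(a) with $T(n)=2^{n^{d+1}}$. Given a sofic shift $Y$, take $c$ from Theorem~\ref{th:dls}. The configurations of $Y$ satisfying the conclusion of that theorem form a non-empty, closed, invariant set $Y_0$. Let $\nu$ be an ergodic measure on $Y_0$.

Suppose that $\varphi$ is a factor map from $(Y,\nu)$ to $(X,\mu)$. Outside a set of measure at most $1/4$, the letter $\varphi(y)(0)$ equals a $\{0,1\}$-valued function $g$ of finitely many letters of $y$. Applying $g$ at each site of $B_n$ gives an $n$-pattern $P'(y)$. By invariance, $P'(y)$ agrees with $\varphi(y)$ in at least $\frac34n^d$ sites on average. So for every $n$ there is $y\in Y_0$ for which $P'(y)$ agrees with an admissible pattern of $X$ in that many sites.

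The pattern $P'(y)$ is computed from a window of $y$ of side $n+O(1)$. Hence $\CK^{T(n)}(P'(y))=O(n^{d-1})$ for large $n$. Since $\Phi_f(n)/n^{d-1}\to\infty$, this contradicts Theorem~\ref{th:io}(a) with $\varepsilon=1/4$.
\end{proof}

\begin{remark}
Part (b) does not assert soficness. It says that at this block complexity the conclusion of Theorem~\ref{th:dls} holds for every configuration, so that theorem cannot be used to refute soficness.
\end{remark}

\section{Shifts of low block complexity have compressible patterns}\label{s:upper}

In this section $f$ is a growth rate and $X$ is any shift with $p_X=O(f)$. We order $\Z^d$ lexicographically, with the first coordinate most significant. Translations preserve this order.

\subsection{First occurrences}\label{s:first}

Let $k\le n$ be dyadic, and let $P$ be an admissible $n$-pattern. Partition $B_n$ into $(n/k)^d$ cubes of side $k$, called \emph{$k$-cells}. A window $u+B_k\subseteq B_n$ is \emph{fresh} if its content does not occur in any window $u'+B_k\subseteq B_n$ with $u'<u$. A $k$-cell is \emph{marked} if it meets a fresh window of side $k$. Let $M(k)$ be the number of marked $k$-cells, and let $R_k$ be their union.

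Once $P$ is known on $R_k$, the content of any window of side $k$ can be specified in $O(\log n)$ bits, by the position of its first occurrence.

\begin{lemma}\label{l:marked}
We have $\displaystyle M(k)\lesssim\sum_{r=0}^d\frac{\min\{f(2k),n^r\}}{k^r}$.
\end{lemma}

\begin{proof}
The case $k=n$ is covered by the term $r=0$, so assume $2k\le n$. In each $k$-cell containing the corner $u$ of a fresh window $u+B_k$, select one such $u$. Then $M(k)$ is at most $2^d$ times the number of selected points.

Call a coordinate $i$ \emph{free} for $u$ if $k\le u_i\le n-2k$. We count the selected points with exactly $r$ free coordinates in two ways.

A coordinate that is not free confines $u$ to three layers of cells. So there are $O((n/k)^r)$ such points.

On the other hand, for each such point at least $k^r$ windows $v+B_{2k}\subseteq B_n$ contain $u+B_k$. All these windows are fresh, because an earlier occurrence of the content of $v+B_{2k}$ would give an earlier occurrence of the content of $u+B_k$. A given $v$ arises from at most $2^d$ selected points, since they all lie in $v+\{0,\ldots,k\}^d$. There are at most $p_X(2k)$ fresh windows of side $2k$. So there are at most $2^dp_X(2k)/k^r$ such points.
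\end{proof}

\begin{lemma}\label{l:tree}
Let $\delta=(\beta-2d+1)/\beta>0$. The set $R_k$ and the restriction of $P$ to it can be recovered in time $\poly(n)$ from a description of length
\[
O\Big(\min\big\{k^{-d}f(2k)\log n,\ \Phi_f(n)\big\}+n^{-\delta}\,\Phi_f(n)\Big).
\]
\end{lemma}

\begin{proof}
For each marked $1$-cell, record its position and its letter. For each dyadic $\ell$ with $2\le\ell\le k$ and each marked $\ell$-cell, record its position and the positions of the first occurrences of the contents of its $2^d$ subcells of side $\ell/2$. These occurrences lie in $R_{\ell/2}$. So $P$ can be recovered successively on $R_1,R_2,R_4,\ldots,R_k$, in polynomial time. The description has length $O\big(\log n\cdot\sum_{\ell\le k}M(\ell)\big)$, where $\ell$ runs over the dyadic numbers.

We sum the terms of Lemma~\ref{l:marked} separately for each $r$. For $1\le r\le d$ put $k_r=\kappa(n^r)$. If $2\ell\le k_r$, then \eqref{eq:f} gives
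\[
f(2\ell)/\ell^r\lesssim(\ell/k_r)^{\beta-r}(n/k_r)^r .
\]
If $\ell\ge k_r$, we use the bound $(n/\ell)^r$. Both resulting series are geometric, so the terms with index $r$ contribute $O((n/k_r)^r)$.

For $r=d$ this is $O(\Phi_f(n)/\log n)$. By \eqref{eq:f}, the terms with $r=d$ and $\ell\le k$ also sum to $O(f(2k)/k^d)$.

For $1\le r<d$, \eqref{eq:kappa} gives
\[
\frac{(n/k_r)^r}{(n/k_d)^d}
=\Big(\frac{k_d}{k_r}\Big)^{r}\Big(\frac{k_d}{n}\Big)^{d-r}
\lesssim n^{r(d-r)/\beta}\,n^{(d/\beta-1)(d-r)}
=n^{-(d-r)(\beta-d-r)/\beta}\le n^{-\delta}.
\]
Finally, the terms with $r=0$ contribute at most $1+\log n$. This is $O(n^{-\delta}(n/k_d)^d)$, because $(n/k_d)^d\gtrsim n^{d(\beta-d)/\beta}$ and $d(\beta-d)/\beta>\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:io}(b)]
For dyadic $n$, apply Lemma~\ref{l:tree} with $k=n$, noting that $R_n=B_n$. For other $n$, extend $P$ to an admissible $n'$-pattern with $n'<2n$ dyadic, and append $n$ to its description. Since $\kappa$ is non-decreasing, $\Phi_f(n')\lesssim\Phi_f(n)$.
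\end{proof}

\subsection{Scales at which the entropy grows slowly}\label{s:entropy}

To get below $\Phi_f$, we stop the preceding description at a well-chosen scale and predict the remaining letters one at a time. Information is spent only on contexts that have more than one continuation. These contexts are the analogue of the special factors of a word \cite{cassaigne}, and their continuations are stored by enumerative coding \cite{cover}.

\begin{proof}[Proof of Theorem~\ref{th:all}(b)]
Let $x$ be a random configuration distributed according to an invariant measure $\mu$ on $X$. Let $H(k)$ be the Shannon entropy of $x|_{B_k}$. Since $f$ is polynomial, $H(k)\le\log p_X(k)=O(\log k)$. Hence there is a constant $\gamma$ such that
\[
H(2k)-H(k)\le\gamma
\]
for infinitely many dyadic $k$. Fix a large $k$ of this kind.

For $a\in B_{2k}$, let $D_a$ be the set of sites of $B_{2k}$ that precede $a$. An admissible pattern on $D_a$ is \emph{branching} if it has at least two admissible extensions to $D_a\cup\{a\}$. Let $b_a$ be the number of branching patterns on $D_a$, and let $h_a$ be the conditional entropy of $x(a)$ given $x|_{D_a}$.

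\begin{claim}\label{c:site}
There is $a\in B_{2k}$ with $h_a\lesssim k^{-d}$ and $b_a\lesssim f(k)/k^d$.
\end{claim}

\begin{proof}
The sites with $a_1<k$ form an initial segment of $B_{2k}$ that contains $B_k$. Sum over the remaining sites, of which there are at least $k^d$. The chain rule gives $\sum h_a\le H(2k)-H(k)\le\gamma$. Passing from $D_a$ to $D_a\cup\{a\}$ increases the number of admissible patterns by at least $b_a$, so $\sum b_a\le p_X(2k)\lesssim f(k)$. By Markov's inequality, at some site both quantities are at most three times their averages.
\end{proof}

Fix this $a$, and choose a dyadic $n$ with $n^d\asymp f(k)\log k$. Then $\log n\asymp\log k$ and $n/k\gtrsim k^{\beta/d-1}$. By \eqref{eq:inverse} and the monotonicity of $\kappa$,
\begin{equation}\label{eq:choice}
\Psi_f(n)\asymp(n/k)^d\asymp k^{-d}f(k)\log n,
\qquad
\Phi_f(n)\lesssim(n/k)^d\log n .
\end{equation}

Call a site $u=v+a$ \emph{inner} if $v+B_{2k}\subseteq B_n$. Its \emph{context} $c_u$ in an $n$-pattern $P$ is the content of $v+D_a$, regarded as a pattern on $D_a$. Write $\mu(\sigma\mid c)$ for the probability that $x(a)=\sigma$ given $x|_{D_a}=c$. For $P=x|_{B_n}$ and every inner $u$, the expectation of $-\log\mu(P(u)\mid c_u)$ is $h_a$, by invariance. So there is an $n$-pattern $P$ of positive measure, hence admissible, with
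\begin{equation}\label{eq:typical}
\sum_{u\text{ inner}}-\log\mu(P(u)\mid c_u)\le n^dh_a\lesssim(n/k)^d .
\end{equation}
We describe $P$ by giving $n$, $k$, $a$ and the following data.
\begin{itemize}
\item[(1)] The description of $P$ on $R_{2k}$ from Lemma~\ref{l:tree}.
\item[(2)] For each $2k$-cell touching a face of $B_n$, the position of the first occurrence of its content.
\item[(3)] For each branching context $c$ that occurs in $P$, the first inner site with this context, and the number of occurrences of each letter in the word $z_c$. Here $z_c$ lists, in order, the letters at all inner sites with context $c$.
\item[(4)] For each such $c$, the lexicographic index of $z_c$ among the words with the same letter counts.
\end{itemize}

\begin{claim}\label{c:length}
This description has length $O((n/k)^d)$.
\end{claim}

\begin{proof}
For (1), use Lemma~\ref{l:tree}, the bound $f(4k)\lesssim f(k)$, and \eqref{eq:choice}. Part (2) takes $O((n/k)^{d-1}\log n)$ bits, and $\log n\lesssim n/k$. Part (3) takes $O(b_a\log n)$ bits, which is within the bound by Claim~\ref{c:site} and \eqref{eq:choice}.

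For (4), draw letters independently with distribution $\mu(\cdot\mid c)$. All words with the same letter counts as $z_c$ have the same probability $\prod_{u:\,c_u=c}\mu(P(u)\mid c)$. Their number is thus at most the reciprocal of this product. So the indices together take at most $b_a$ bits more than the left side of \eqref{eq:typical}. No separators are needed, since the counts determine the length of each index.
\end{proof}

\begin{claim}\label{c:decode}
The pattern $P$ can be recovered from this description in time $\poly(n)$, without knowledge of $X$ or $\mu$.
\end{claim}

\begin{proof}
Parts (1) and (2) give $P$ on $R_{2k}$ and at all sites that are not inner. Parts (3) and (4) give the words $z_c$, letter by letter, by computing multinomial coefficients.

Scan the inner sites in increasing order. On reaching $u=v+a$, we know all earlier letters, and therefore we know $c_u$. There are three cases.
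\begin{itemize}
\item The site $u$ is listed in (3), or it has the same context as an earlier listed site. Then $P(u)$ is the next unread letter of the corresponding word.
\item The first case does not apply, but an earlier inner site has the context $c_u$. Then $c_u$ is not branching, and we copy the letter from that site.
\item Neither case applies. Then no earlier inner site has the context $c_u$, so the window $v+B_{2k}$ is fresh. Hence $u\in R_{2k}$, and $P(u)$ is already known.\qedhere
\end{itemize}
\end{proof}

Claims~\ref{c:length} and~\ref{c:decode} and \eqref{eq:choice} give $\CK^{\poly(n)}(P)=O(\Psi_f(n))$. Since $k$ can be taken arbitrarily large, so can $n$.
\end{proof}

\section{Effective shifts attain both bounds}\label{s:lower}

\subsection{Hard patterns of every size}\label{s:toeplitz}

For each large $j$ we place a hard periodic array on a lattice of mesh about $2^j$. If these arrays were simply superposed, a window would see unrelated bits from many nearby levels, and the block complexity would be too large. We therefore confine level $j$ to slabs occupying a fraction about $1/j$ of the space, and we keep the slabs of nearby levels apart.

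\begin{proof}[Proof of Theorem~\ref{th:all}(a)]
\underline{Stage 1: the scales.}
Choose rational numbers $\rho>1$ and $\eta>0$ with
\[
\rho^3<\beta/d,\qquad \eta<\beta(1-1/\rho).
\]
The first condition implies $\beta(1-1/\rho)<\beta-d$. The \emph{levels} are the integers $j\ge j_0$, where $j_0$ is a constant large enough for the estimates below.

Let $K_j$ be the largest dyadic number with $K_j^d\le\eta j2^{dj}$. Let $N_j$ be the least dyadic number with $N_j^d\ge jf(K_j)$. Then
\begin{gather*}
K_j\ge2^{j+1},\qquad 2K_j\le K_{j+1}\le4K_j,\qquad N_j\le N_{j+1}\lesssim N_j,\\
\log K_j=j+O(\log j),\qquad (\beta/d)j-O(1)\le\log N_j\lesssim j .
\end{gather*}

\begin{lemma}\label{l:slabs}
There are sets $U_j\subseteq\Z$, computable uniformly in $j$, such that
\begin{itemize}
\item[(i)] $U_j$ is an $N_j$-periodic union of intervals of the form $K_jt+\{0,\ldots,K_j-1\}$ with $t\in\Z$, and its density is $\asymp1/j$;
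\item[(ii)] if $j'/\rho\le j<j'$, then the distance between $U_j$ and $U_{j'}$ is at least $K_{j'}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $W_g=2^{\lceil\rho^{g+3}\rceil}$, and let $L_g$ be the least dyadic number with $L_g\ge4\rho^{g+1}$. Say that $j$ belongs to \emph{group} $g$ if $\rho^g\le j<\rho^{g+1}$. For such $j$ define
\[
U_j=\big\{t\in\Z:\ \lfloor t/W_g\rfloor\equiv4j \ (\mathrm{mod}\ L_g),\quad \lfloor t/W_{g-1}\rfloor\equiv2\ (\mathrm{mod}\ 4)\big\}.
\]
We have $\log W_{g-1}>\rho j$ and $\log(W_gL_g)\le\rho^3j+O(\log j)$. So for large $j$,
\[
K_j\le W_{g-1},\qquad 4W_{g-1}\le W_g,\qquad W_gL_g\le N_j .
\]
All these numbers are dyadic, so each inequality is a divisibility. This gives (i), with density $1/(4L_g)$.

In (ii), the level $j'$ belongs to group $g$ or $g+1$. Let $t\in U_j$ and $t'\in U_{j'}$. In the first case, $\lfloor t/W_g\rfloor$ and $\lfloor t'/W_g\rfloor$ have the distinct residues $4j$ and $4j'$ modulo $L_g$. In the second case they have residues $0$ and $2$ modulo $4$. Either way they are distinct even numbers, so $|t-t'|\ge W_g\ge K_{j'}$.
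\end{proof}

\underline{Stage 2: the arrays.}
Define
\[
A_j=\{u\in\Z^d:\ u_1\in U_j,\text{ and all coordinates of }u\text{ are congruent to }2^j\text{ modulo }2^{j+1}\}.
\]
These sets are pairwise disjoint, and $A_j$ is $N_j$-periodic in every coordinate. The number of its sites in one period is
\[
I_j=|A_j\cap B_{N_j}|\asymp\frac{N_j^d}{j2^{dj}}\asymp(N_j/K_j)^d\gtrsim2^{(\beta-d)j}.
\]

Let $\omega:A_j\to\{0,1\}$ be $N_j$-periodic, and let $n\ge N_j$. We say that an $n$-pattern $P$ \emph{displays} $\omega$ if, for some $v$, we have $P(u)=\omega(u+v)$ whenever $u\in B_n$ and $u+v\in A_j$. The pattern $P$ and the residue of $v$ modulo $N_j$ determine $\omega$. So one pattern displays at most $N_j^d$ maps.

Let $\omega_j$ be the first non-constant $N_j$-periodic map that is not displayed by any $n$-pattern $P$ with
\[
N_j\le n<N_{j+1}\qquad\text{and}\qquad\CK^{T(n)}(P)\le I_j/2 .
\]
It exists because $2+N_j^d\,2^{I_j/2+1}<2^{I_j}$, and it can be computed from $j$.

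\smallskip
\underline{Stage 3: the shift.}
Let $x$ be the configuration equal to $\omega_j$ on each $A_j$ and to $0$ elsewhere. Let $X$ consist of all binary configurations $y$ such that, for every $i\ge j_0$, some translate of $y$ coincides with $x$ outside $2^i\Z^d$.

The set $A_j$ is contained in $2^i\Z^d$ if $j\ge i$, and is disjoint from it if $j<i$. So the restriction of $x$ to the complement of $2^i\Z^d$ is $N_i$-periodic and computable from $i$. The $i$-th condition therefore involves only finitely many translates, and its failure can be detected on a finite part of $y$. Hence $X$ is an effective shift containing $x$.

Let $P$ be an admissible $n$-pattern with $N_j\le n<N_{j+1}$. The condition with $i=j+1$ shows that $P$ displays $\omega_j$. Since $n\asymp N_j$ and $n^d/\log n\asymp f(K_j)$, \eqref{eq:inverse} gives
\[
\CK^{T(n)}(P)>I_j/2\asymp(n/K_j)^d\asymp\Psi_f(n).
\]
This is the required lower bound. Two claims complete the proof.

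\begin{claim}
We have $p_X=O(f)$.
\end{claim}

\begin{proof}
Since $f$ is polynomial, it suffices to consider large $k=2^i$. A window $v+B_k$ contains exactly one site of $k\Z^d$, which we call its \emph{hole}. Every admissible $k$-pattern is the content of such a window in $x$, except possibly at the hole. Call a level $j<i$ \emph{present} if $A_j$ meets the window. Windows with no present level give at most $2k^d$ patterns. For any other window, let $j$ be the highest present level.

\emph{Case 1: $K_j\le k$.} The pattern is determined by $j$, the letter at the hole, and the residue of $v$ modulo $\max\{k,N_j\}$. By Lemma~\ref{l:slabs}(i), one period of $A_j$ is covered by
\[
O\big(N_j^d/(jK_j^d)\big)=O\big(f(K_j)/K_j^d\big)
\]
cubes of side $K_j$. Each cube meets at most $(2k)^d$ windows. So if $N_j\ge k$, the number of possible residues is $O(k^df(K_j)/K_j^d)$. If $N_j<k$, there are only $k^d$ residues, and the same bound holds. By \eqref{eq:f}, this case gives
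\[
O\Big(\sum_{j:\,K_j\le k}(K_j/k)^{\beta-d}f(k)\Big)=O(f(k))
\]
patterns in total.

\emph{Case 2: $K_j>k$.} By Lemma~\ref{l:slabs}(ii), every other present level is smaller than $j/\rho$, and hence at most $h=\lfloor i/\rho\rfloor$. The number of sites of the window with all coordinates congruent to $2^j$ modulo $2^{j+1}$ is
\[
(k/2^{j+1})^d\le(K_j/2^j)^d\le\eta i .
\]
The pattern is determined by $j$, the letters at these sites and at the hole, and the residue of $v$ modulo $\max\{k,N_h\}$. This gives at most $2ik^\eta(k^d+N_h^d)$ patterns.

Now $K_h\lesssim i^{1/d}k^{1/\rho}$, so \eqref{eq:f} yields
\[
N_h^d\lesssim i\,f(K_h)\lesssim i^{1+\beta/d}\,k^{-\beta(1-1/\rho)}f(k).
\]
Also $k^d\lesssim k^{-(\beta-d)}f(k)$. Since $i=\log k$ and $\eta<\beta(1-1/\rho)<\beta-d$, this case gives $O(f(k))$ patterns as well.
\end{proof}

\begin{claim}
The shift $X$ is strictly ergodic.
\end{claim}

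\begin{proof}
Let $P$ be an admissible $2^i$-pattern with $i\ge j_0$, and write $N_i=2^\ell$, so that $\ell>i$. Then $P$ agrees with a window of $x$ outside $2^\ell\Z^d$. Suppose that this window contains a site of $2^\ell\Z^d$. That site is its hole. Since $\omega_\ell$ is not constant, a translation by a vector of $2^\ell\Z^d$ moves the hole to a site of $A_\ell$ carrying the letter prescribed by $P$. By periodicity, the other letters of the window are unchanged.

In all cases, then, $P$ occurs in $x$ in a window disjoint from $2^{\ell+1}\Z^d$. So it occurs in every configuration of $X$, and $X$ is minimal.

For each $i$, every configuration of $X$ coincides with a translate of one fixed periodic configuration, except on a coset of $2^i\Z^d$. Thus any two invariant measures assign to a fixed pattern values that differ by $O(2^{-di})$. Letting $i\to\infty$ shows that the measures coincide.
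\end{proof}

This proves Theorem~\ref{th:all}(a).
\end{proof}

\subsection{Harder patterns of infinitely many sizes}\label{s:morse}

Now the levels may be far apart, so each of them can occupy the whole space. We also spread every bit of a hard array over an entire cube. This is what makes the lower bound resistant to errors.

\begin{proof}[Proof of Theorem~\ref{th:io}(a)]
\underline{Stage 1: the scales.}
Fix a rational $\eta>0$ with $6^d\eta\le1-d/\beta$. For a large dyadic $K$, let $n$ be the largest dyadic number with $n^d\le f(K)$. Let $s$ be the least dyadic number with $(K/s)^d\le\eta\log f(K)$, and put $m=n/s$.

By Definition~\ref{d:rate}(ii), $s\to\infty$ as $K\to\infty$. For large $K$ we have $s\le K\le n$ and $(K/s)^d\asymp\log f(K)\asymp\log n$. By \eqref{eq:kappa} and \eqref{eq:inverse},
\begin{equation}\label{eq:m}
m^d=(n/K)^d(K/s)^d\asymp\Phi_f(n),\qquad m\gtrsim n^{1-d/\beta}.
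\end{equation}

\underline{Stage 2: the standard blocks.}
Let $n_0=1$, and let $Q_0$ be the single letter $0$. At step $i\ge1$ we choose a large dyadic $K_i$, exceeding all earlier choices, whose parameters $n_i,s_i,m_i$ satisfy $n_{i-1}\le s_i\le K_i\le n_i$. We also choose a binary $m_i$-pattern $\omega_i$, and we set
\[
Q_i(u)=Q_{i-1}(u\bmod n_{i-1})\oplus\omega_i(\lfloor u/s_i\rfloor)\qquad(u\in B_{n_i}).
\]
Here $\oplus$ is addition modulo $2$, and the other operations act on each coordinate. Let $\overline Q_i$ be obtained from $Q_i$ by exchanging the two letters. A \emph{view} of $Q_i$ is an $n_i$-pattern occurring in a $2\times\cdots\times2$ array of copies of $Q_i$ and $\overline Q_i$. We require that
\begin{itemize}
\item[(i)] each letter occupies at least a third of $\omega_i$, and every binary $2$-pattern occurs in $\omega_i$;
\item[(ii)] for $q=1,\ldots,i$, no binary $n_i$-pattern $P'$ with $\CK^{T(n_i)}(P')\le m_i^d/q^2$ agrees with a view of $Q_i$ in $(\frac12+\frac1q)n_i^d$ or more sites.
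\end{itemize}

\begin{claim}
Suitable $K_i$ and $\omega_i$ exist and can be computed from $i$.
\end{claim}

\begin{proof}
The requirements are decidable, so it suffices to prove existence. Fix $i$, let $K=K_i$ tend to infinity, and choose $\omega=\omega_i$ uniformly at random. By the law of large numbers, (i) holds with probability tending to $1$.

A view is specified by an offset in $B_n$ and by $2^d$ bits that tell which copies are complemented. Fix these data and a pattern $P'$. The sites of the view represent each site of $Q_i$ exactly once. So each bit of $\omega$ controls exactly $s^d$ sites of the view, and flipping that bit flips them all. The number of agreements with $P'$ is therefore a sum of $m^d$ independent variables with values in $[0,s^d]$ and mean $s^d/2$. By Hoeffding's inequality, it reaches $(\frac12+\frac1q)n^d$ with probability at most $e^{-2m^d/q^2}$.

Hence (ii) fails with probability at most
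\[
\sum_{q=1}^i 2^{2^d}n^d\cdot2^{m^d/q^2+1}\cdot e^{-2m^d/q^2}
\le i\,2^{2^d+1}n^d\,e^{-m^d/i^2}.
\]
By \eqref{eq:m}, this tends to $0$.
\end{proof}

\underline{Stage 3: the shift.}
Let $X_i$ be the set of configurations that some translate of the grid of mesh $n_i$ cuts into copies of $Q_i$ and $\overline Q_i$. These are effective shifts, uniformly in $i$, and $X_{i+1}\subseteq X_i$. By compactness, $X=\bigcap_iX_i$ is a non-empty effective shift.

Put $\mathcal N=\{n_1,n_2,\ldots\}$. Every admissible $n_i$-pattern is a view of $Q_i$. So (ii) with $q=\lceil1/\varepsilon\rceil$, together with \eqref{eq:m}, gives the required lower bound for all $i\ge q$.

\begin{claim}
We have $p_X=O(f)$.
\end{claim}

\begin{proof}
A grid of mesh $s_i$ cuts each configuration of $X$ into \emph{tiles} of two kinds: a periodic repetition of $Q_{i-1}$, and its complement. Every large integer $k$ lies in one of the following ranges, for some $i$.

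Suppose $K_{i-1}\le k\le s_i$. A window of side $k$ meets at most $2^d$ tiles. Specify their kinds. For each coordinate, specify where the window crosses the grid or, if it does not cross, its position relative to the grid modulo $n_{i-1}$. These data determine the content of the window, so
\[
p_X(k)\le2^{2^d}(k+n_{i-1})^d\lesssim k^d+f(K_{i-1})\lesssim f(k).
\]

Suppose $s_i\le k\le K_i$. The number of tiles meeting a window is at most
\[
(3k/s_i)^d\le3^d\eta\,(k/K_i)^d\log f(K_i)\le6^d\eta\log f(k).
\]
The last step uses Definition~\ref{d:rate}(ii), applied to $K_i$ and to the dyadic number in $(k/2,k]$. The content of the window is determined by its position relative to the grid and by the kinds of these tiles. Thus
\[
p_X(k)\le s_i^d\,f(k)^{6^d\eta}\le k^df(k)^{1-d/\beta}\lesssim f(k).\qedhere
\]
\end{proof}

\begin{claim}
The shift $X$ is strictly ergodic.
\end{claim}

\begin{proof}
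By (i), every $2\times\cdots\times2$ array of copies of $Q_{i-1}$ and $\overline Q_{i-1}$ occurs in both $Q_i$ and $\overline Q_i$, around a common corner of $2^d$ tiles. Every admissible $n_{i-1}$-pattern lies in such an array. So $X$ is minimal.

Fix a pattern, and let $a_i$ and $b_i$ be its numbers of occurrences in $Q_i$ and $\overline Q_i$, divided by $n_i^d$. By (i), for some $t\in[\frac13,\frac23]$,
\[
a_{i+1}=ta_i+(1-t)b_i+O(1/n_i),\qquad b_{i+1}=(1-t)a_i+tb_i+O(1/n_i).
\]
Thus $|a_{i+1}-b_{i+1}|\le\frac13|a_i-b_i|+O(1/n_i)$, and $a_i-b_i\to0$. Since $X\subseteq X_i$, every invariant measure assigns to the pattern a value within $|a_i-b_i|+O(1/n_i)$ of $a_i$. So there is only one invariant measure.
\end{proof}

This proves Theorem~\ref{th:io}(a).
\end{proof}

\begin{remark}
Some restriction on the exponent is necessary. The constructions of this section use only $\beta>d$, and they also work in dimension one. Take a rational $\alpha$ with $d-1<\alpha<2d-1$, carry out either construction in dimension $d-1$ with $f(n)=\lceil n^\alpha\rceil$, and repeat each configuration along the last axis. The resulting shift on $\Z^d$ has block complexity $O(n^\alpha)$. Its lower bound has exponent $(d-1)-(d-1)^2/\alpha$, which exceeds $d-d^2/\alpha$. So the formulas of Theorems~\ref{th:all} and~\ref{th:io} fail just below $\alpha=2d-1$.
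\end{remark}

\section{Conclusion}

For polynomial growth rates in the sense of Definition~\ref{d:rate}, we have found the largest time-bounded Kolmogorov complexity compatible with a given block complexity, both for all sizes and for infinitely many sizes. For superpolynomial rates we have settled only the second question. We have not determined the optimum for all sizes when the exponent is at most $2d-1$.

Corollary~\ref{cor} locates the block complexity at which the obstacle of Theorem~\ref{th:dls} disappears. Sufficient conditions for soficness are known in terms of the density of non-blank letters \cite{destombes} and of efficiently computable substitutions \cite{cgpv}. It is natural to ask whether soficness holds all the way up to the rate found here, or whether a different obstacle appears first.

\begin{problem*}
Is every effective shift on $\Z^2$ with block complexity $O(n^4/\log^2n)$ sofic?
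\end{problem*}

\appendix

\section{Proof of Theorem~\ref{th:dls}}\label{a:dls}

We follow \cite{dls,dr}. Every sofic shift is a letter-to-letter image of an SFT whose constraints involve only pairs of adjacent sites. So it suffices to treat such an SFT. Call a finite pattern \emph{legal} if it satisfies these constraints.

Take a legal pattern on $\{0,\ldots,2^m\}^d$ and keep only its boundary. Find the lexicographically first legal filling of this boundary, and keep its letters on the $d$ middle hyperplanes. This colors the boundaries of $2^d$ subcubes of side $2^{m-1}+1$, and each of these boundaries has a legal filling. Repeat the procedure in every subcube until no interior sites remain. Any two adjacent sites lie in a common subcube, so the final pattern is legal.

The content of a cube of side $2^\ell+1$ in this recursion is computed from its boundary, by exhaustive search, in time $2^{O(2^{d\ell})}$. Every window of side $n$ is covered by at most $2^d$ such cubes of side $O(n)$. Its content is therefore recovered in time $2^{O(n^d)}$ from their boundaries and its offset, which take $O(n^{d-1})$ bits. The constants do not depend on $m$. Centering the patterns at the origin and passing to a limit point as $m\to\infty$ gives the required configuration.\qed

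\end{document}
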